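\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}_0}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Randomized Distributed Convex Optimization in Any Norm\\ with $\widetilde{\mathcal{O}}(mn/\epsilon)$ Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many bits $m$ agents on a connected graph must exchange to minimize the average of their non-smooth convex costs. The costs are $G$-Lipschitz in an arbitrary norm on $\R^n$, and the feasible set has radius $R$ in that norm. We prove that expected error $\epsilon\le GR$ can be reached with $mnGR/\epsilon$ bits in expectation, up to logarithmic factors that depend on neither the norm nor the graph. The agents share random bits and have unlimited computing power. The linear dependence on $m$ and $n$ is necessary in every norm, whereas the general bounds previously known to us grow at least like $n^{3/2}$. In our protocol, neighbors exchange compressed conditional expectations of the equilibrium of a mass-spring network, and every bit is paid for by a drop in stored energy. We also construct a norm in which two agents who send at least $n$ bits per message need $n^{4/3-o(1)}$ bits at constant accuracy.
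\end{abstract}

\section{Introduction}
In distributed optimization, each of the $m$ nodes of a connected graph holds a private cost on $\R^n$, and the nodes seek a minimizer of the average cost by sending messages along the edges. The problem arises throughout estimation, control and learning \citep{nedic2009,boyd2011}. For non-smooth convex costs that are $G$-Lipschitz on a Euclidean ball of radius $R$, primal-dual methods on a fixed graph reach error $\epsilon$ after $\mathcal{O}(GR/\epsilon)$ exchanges of vectors \citep{scaman2018,lan2020}. With rounded vectors, this is roughly $nGR/\epsilon$ bits per edge.

Many costs are Lipschitz in some other norm, such as the $l_1$ norm on the probability simplex or the maximum norm on a cube. The usual response is to adapt the algorithm to the geometry. Distributed dual averaging does so through a mirror map \citep{duchi2012}. \citet{yu2018} use the mirror map as the kinetic energy of a mass-spring-damper network and obtain an $\mathcal{O}(1/K)$ rate for $K$ implicit steps. Their springs remain quadratic, so their constant involves the Euclidean norm of an optimal multiplier. For bilinear problems on a box and a simplex, \citet{sherman2017} avoids such a loss with a regularizer designed for that pair of sets. All these guarantees depend on special features of the geometry.

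What communication costs in a general norm has remained unclear. \citet{tsitsiklis1987} posed the question for two agents on the cube. They proved that order $n\log(1/\epsilon)$ bits are necessary, and that a cutting-plane method needs order $n^2$ bits up to logarithms. Later work treats quadratic costs and structured problems \citep{alistarh2020,ghadiri2024}, or restricts the agents to compressed first-order information \citep{acharya2021,basu2025}. For an arbitrary norm we know of only two upper bounds. Cutting planes give $\widetilde{\mathcal{O}}(mn^2)$ bits, and a Euclidean method run in John's ellipsoid gives $\widetilde{\mathcal{O}}(mn^{3/2}GR/\epsilon)$ bits. Here $\widetilde{\mathcal{O}}$ hides a fixed power of $\log(mnGR/\epsilon)$. Thus it was conceivable that some geometries need polynomially more communication than the Euclidean bound.

We show that none does. From \citet{yu2018} we take the picture of masses joined by springs, and the energy balance in which the work of the springs cancels. We give both masses and springs an energy derived from Gaussian width. We also replace time stepping by agreement: given a prior on the costs, neighbors tell each other their conditional expectations of the equilibrium. Such exchanges were introduced by \citet{geanakoplos1982}, following \citet{aumann1976}. Their cost was studied by \citet{aaronson2005}, and their accuracy by \citet{frongillo2023}. The main new step is an inequality that bounds the length of a message by the energy it removes.

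Our contributions are as follows. 1) With shared randomness and unlimited local computation, $\widetilde{\mathcal{O}}(mnGR/\epsilon)$ expected bits give expected error $\epsilon\le GR$, for every norm and every connected graph. This improves both general bounds polynomially whenever $GR/\epsilon\le n^{1-c}$ for a fixed $c>0$. 2) In the same model, convex costs with values in $[0,1]$ on a symmetric convex body need $\widetilde{\mathcal{O}}(mn/\epsilon^2)$ bits, with no Lipschitz assumption. 3) The factor $mn$ is necessary in every norm, and no norm is easier than the Euclidean norm of half the dimension, up to a constant factor in the accuracy. 4) In some norms our bound is out of reach for every method whose messages are full vectors. Our protocol comes from a minimax argument and is not computationally efficient. We do not prove that its dependence on $\epsilon$ is optimal.

\S\ref{sec:prelim} collects background material. \S\ref{sec:method} constructs and analyzes the protocol. \S\ref{sec:examples} gives the examples behind the lower bounds, and \S\ref{sec:conclusion} discusses what is left open.

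\section{Notation and Preliminaries}\label{sec:prelim}
We write $\langle\cdot,\cdot\rangle$ and $\norm{\cdot}_2$ for the Euclidean inner product and norm on $\R^n$. Logarithms are in base $2$, and all implied constants are universal. The letter $g$ denotes a standard Gaussian vector in $\R^n$. For random vectors $\xi,\zeta$ and a $\sigma$-algebra $\cF$, let $\Var(\xi)=\E\norm{\xi-\E\xi}_2^2$ and
\[
\Cov_{\cF}(\xi,\zeta)=\E\langle \xi-\E[\xi|\cF],\,\zeta-\E[\zeta|\cF]\rangle=\E\langle\xi,\,\zeta-\E[\zeta|\cF]\rangle .
\]
Both are real numbers.

\subsection{Graph theory}\label{sec:graph}
Let $\mathcal{G}=(\mathcal{V},\mathcal{E})$ be a connected undirected graph with $m\ge2$ nodes, and let $\ell=\lceil\log m\rceil$. The nodes can be listed so that consecutive ones are at distance at most $3$ \citep{karaganis1968}. We use such a list to build an auxiliary tree on $\mathcal{V}$. The first node $r$ is the root. A middle node $t$ of the rest of the list is its only child. Middle nodes of the two intervals on either side of $t$ are the children of $t$, and so on. The depth is at most $\ell$.

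For $i\ne r$, let $p(i)$ be the parent of $i$, and let $c_i$ be the number of nodes in the subtree of $i$. Set $c_r=0$. We call $\{i,p(i)\}$ \emph{link} $i$. The subtree of $i$ is an interval of the list that is adjacent to $p(i)$. Hence link $i$ can be routed along a fixed path of at most $3c_i$ edges of $\mathcal{G}$. Moreover,
\begin{equation}\label{eq:tree}
c_t=m-1,\qquad C:=\textstyle\sum_i c_i\le (m-1)\ell .
\end{equation}

\subsection{Convex analysis}
For a nonempty compact convex set $K\subset\R^n$, let $h_K(\theta)=\max_{x\in K}\langle\theta,x\rangle$. The Gaussian width of $K$ is $w(K)=\E h_K(g)$. It is additive under Minkowski sums, and $w(-K)=w(K)$. Since $\E\max\{\langle g,x\rangle,\langle g,x'\rangle\}=\norm{x-x'}_2/\sqrt{2\pi}$,
\begin{equation}\label{eq:diam}
\norm{x-x'}_2\le 3w(K)\qquad\text{for all }x,x'\in K .
\end{equation}
For $0<\rho\le1$, the usual volume argument partitions $K$ into at most $(5/\rho)^n$ sets, such that two points of the same set differ by an element of $\rho(K-K)$. We fix such a partition and call its members \emph{$\rho$-cells}.

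We use the following theorem of \citet{figiel1979} and Pisier; see \citet[Chs.~2--3]{pisier1989}. If $B$ is the unit ball of a norm on $\R^n$ and $B^\circ$ is the dual unit ball, then some invertible matrix $T$ satisfies
\begin{equation}\label{eq:MM}
w(TB)\,w(T^{-\top}B^\circ)=\mathcal{O}(n\log(2n)).
\end{equation}

For a bounded convex function $\psi$ on $K$ and a random vector $\xi\in K$, define the Jensen gaps
\[
J_\psi(\xi)=\E\psi(\xi)-\psi(\E\xi),\qquad J_\psi(\xi|\cF)=\E\psi(\xi)-\E\psi(\E[\xi|\cF]).
\]
They are non-negative, and $J_\psi(\xi|\cF)$ does not increase when $\cF$ grows. For differentiable $\psi$, the latter is the expected Bregman divergence $\E B_\psi(\xi,\E[\xi|\cF])$.

\subsection{Information theory}
Entropy $H$ and mutual information $I$ are measured in bits. A finitely valued random variable $M$ has a prefix-free code of expected length at most $H(M)+1$.

Let $\xi$ be a finitely valued random vector, independent of $g$. For $s\ge0$ put
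\begin{equation}\label{eq:channel}
y_s=s\xi+g,\qquad \xi_s=\E[\xi|y_s],\qquad e(s)=\E\norm{\xi-\xi_s}_2^2 .
\end{equation}
The function $e$ is continuous, equals $\Var(\xi)$ at $0$, and tends to $0$ at infinity. \citet{guo2005} show that
\begin{equation}\label{eq:immse}
I(\xi;y_s)=\frac1{\ln2}\int_0^s \tau\, e(\tau)\,d\tau .
\end{equation}
We also use the strong functional representation lemma of \citet{li2018}. If $I=I(\xi;y)$ is finite, then there are a random variable $Z$ independent of $\xi$ and a map $\Gamma$ such that $(\xi,\Gamma(\xi,Z))$ has the law of $(\xi,y)$ and
\begin{equation}\label{eq:sfrl}
H(\Gamma(\xi,Z)\,|\,Z)\le I+\log(I+1)+4 .
\end{equation}

\section{Mass-spring network agreement for distributed optimization}\label{sec:method}
In this section we define an energy, show that it pays for communication, and use it to analyze the protocol \eqref{alg}. The outcome is Theorem~\ref{thm:main} and its two corollaries.

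The problem is
\begin{equation}\label{P}\tag{P}
\underset{x\in\X}{\text{minimize}}\quad F(x)=\frac1m\sum_{i\in\mathcal{V}}f_i(x),
\end{equation}
where only node $i$ knows $f_i$.

A \emph{deterministic protocol} is a fixed finite list of slots, each assigned to an edge and a direction. In a slot, the sender transmits one word of a prefix-free code. The code is determined by the earlier messages on that edge, and may consist of the empty word alone. Thus silence carries no information. The word may be any function of the sender's cost and of the messages it has received. At the end all nodes output the same point $\hat x\in\X$, whose \emph{error} is $F(\hat x)-\inf_{\X}F$. We count the total number of bits sent on all edges. A \emph{randomized protocol} draws a deterministic one using random bits shared by all nodes.

\begin{assumption}\label{asp}
\begin{enumerate}
\item $\mathcal{G}$ is undirected and connected, with $m\ge2$ nodes.
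\item $\X\subset\R^n$ is nonempty, compact and convex. The set $\U=-\U\subset\R^n$ is compact and convex with nonempty interior. All nodes know $\mathcal{G}$, $\X$ and $\U$.
\item Each $f_i:\X\to\R$ is convex, and $|f_i(x)-f_i(x')|\le h_{\U}(x-x')$ for all $x,x'\in\X$.
\end{enumerate}
\end{assumption}

\begin{remark}
Costs that are $G$-Lipschitz in a norm with unit ball $B$ correspond to $\U=GB^\circ$. No mirror map is assumed.
\end{remark}

We may suppose that $\X$ is not a single point. The substitution $x\mapsto\lambda x$, $\U\mapsto\U/\lambda$ preserves both the problem and the product $w(\X)w(\U)$. We therefore normalize so that
\[
\omega:=3w(\X)=3w(\U).
\]
Since $0\in\U$, \eqref{eq:diam} gives
\begin{equation}\label{eq:norms}
h_{\U}(y)\le\omega\norm{y}_2\quad(y\in\R^n),\qquad h_{\U}(y)\le\omega^2\quad(y\in\X-\X).
\end{equation}

For $K\in\{\X,\U\}$, let $K^+=K+K-K$, so that $K\subset K^+$ and $w(K^+)=\omega$. Define
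\begin{equation}\label{eq:energy}
\Psi_K(\theta)=\E h_{K^+}(\theta+g),\qquad \psi_K(x)=\sup_\theta\ \langle\theta,x\rangle-\Psi_K(\theta).
\end{equation}
This is the regularizer that underlies Gaussian follow-the-perturbed-leader methods \citep{abernethy2014}. The first three properties below are of a familiar kind. The fourth replaces strong convexity in the given norm.

\begin{lemma}\label{lem:energy}
Let $K\in\{\X,\U\}$ and $\psi=\psi_K$, and let $\xi$ be a random vector in $K$.
\begin{enumerate}
\item[(a)] $-\omega\le\psi\le0$ on $K^+$.
\item[(b)] If $x,x'\in K$ and $x'-x\in\rho(K-K)$ with $0<\rho\le1$, then $\psi(x')-\psi(x)\le\rho\omega$.
\item[(c)] $J_\psi(\xi)\ge\Var(\xi)/(2\omega)$.
\item[(d)] For every coupling of $\xi$ with a standard Gaussian vector $g$, $J_\psi(\xi)\ge(\E\langle g,\xi\rangle)^2/(2\omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Psi=\Psi_K$.

(a) We have $\Psi(0)=\omega$, and $\Psi(\theta)\ge\langle\theta,x\rangle$ for $x\in K^+$.

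(b) The point $z=x+(x'-x)/\rho$ lies in $K^+$, and $x'=(1-\rho)x+\rho z$. Apply convexity and (a).

(c) The function $\Psi$ is smooth and convex. Its gradient is $\E\,z(\theta+g)$, where $z=\nabla h_{K^+}\in K^+$ almost everywhere. Differentiating the Gaussian density gives
\[
\operatorname{tr}\nabla^2\Psi(\theta)=\E\langle z(\theta+g),g\rangle\le\omega .
\]
Hence $\nabla\Psi$ is $\omega$-Lipschitz, and the conjugate $\psi$ is $(1/\omega)$-strongly convex with respect to $\norm{\cdot}_2$.

(d) Let $\gamma=\E\langle g,\xi\rangle$, and let $a>0$ and $b$ satisfy $a^2+b^2=1$. Take a standard Gaussian vector $g'$ independent of $(\xi,g)$. Then $bg+ag'$ is standard Gaussian. By homogeneity of $h_{K^+}$ and Fenchel's inequality,
\[
\Psi(\theta)=\E h_{K^+}(\theta+bg+ag')=a\,\E\Psi\Big(\frac{\theta+bg}{a}\Big)\ge\langle\theta,\E\xi\rangle+b\gamma-a\,\E\psi(\xi).
\]
Put $\alpha=-\E\psi(\xi)$ and $\beta=-\psi(\E\xi)$, so that $0\le\alpha\le\beta\le\omega$. Since $\theta$ is arbitrary, $\beta\ge a\alpha+b\gamma$. Optimizing over $(a,b)$ yields $\beta^2\ge\alpha^2+\gamma^2$. Therefore $\gamma^2\le(\beta+\alpha)(\beta-\alpha)\le2\omega J_\psi(\xi)$.
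\end{proof}

The next lemma is the core of the paper. A node that knows $\xi$ can send a message whose length is at most a fixed multiple of the energy it removes, divided by $\Var(\xi)$.

\begin{lemma}\label{lem:message}
Let $K\in\{\X,\U\}$ and $\psi=\psi_K$. Let $\xi$ be a finitely valued random vector in $K$ with $\Var(\xi)>0$. Then there is a function $M$ of $\xi$ such that
\begin{equation}\label{eq:message}
H(M)+1\le\frac{32\,\omega}{\Var(\xi)}\,J_\psi\big(\E[\xi|M]\big).
\end{equation}
\end{lemma}

\begin{proof}
Use the notation \eqref{eq:channel}. Put $\sigma^2=\Var(\xi)$, choose $s$ with $e(s)=\sigma^2/2$, and let $J=J_\psi(\xi_s)$.

The error $\xi-\xi_\tau$ is orthogonal to $y_\tau$ and to $\xi_\tau$, and $\E\langle g,\xi\rangle=0$. Hence
\[
0=\E\langle \tau\xi+g,\,\xi-\xi_\tau\rangle=\tau e(\tau)-\E\langle g,\xi_\tau\rangle .
\]
For $\tau\le s$, the observation $y_\tau$ can be simulated from $y_s$ by scaling it and adding independent noise. So $\xi_\tau$ has the law of a conditional expectation of $\xi_s$, and $J_\psi(\xi_\tau)\le J$. Lemma~\ref{lem:energy}(d), applied to $\xi_\tau$, now gives
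\[
\tau e(\tau)\le\sqrt{2\omega J}\qquad(0\le\tau\le s).
\]
At $\tau=s$ this reads $s\le2\sqrt{2\omega J}/\sigma^2$. Put $A=4\omega J/\sigma^2$. By \eqref{eq:immse},
\[
I(\xi;y_s)\le\frac{s\sqrt{2\omega J}}{\ln2}\le\frac32A .
\]
Also $\Var(\xi_s)=\sigma^2-e(s)=\sigma^2/2$, so Lemma~\ref{lem:energy}(c) gives $A\ge1$.

Represent $y_s$ as $\Gamma(\xi,Z)$ according to \eqref{eq:sfrl}, and put $M_z=\Gamma(\xi,z)$. Let $\nu$ be the law of $Z$. Since $\log(1+\frac32A)\le\frac32A$,
\[
\int\big(H(M_z)+1\big)\,d\nu(z)\le3A+5\le8A=\frac{32\,\omega J}{\sigma^2}.
\]
Since $Z$ is independent of $\xi$, Jensen's inequality gives
\[
\int J_\psi\big(\E[\xi|M_z]\big)\,d\nu(z)=J_\psi\big(\E[\xi|y_s,Z]\big)\ge J .
\]
Hence $M=M_z$ satisfies \eqref{eq:message} for some $z$.
\end{proof}

We now build the network on the tree of \S\ref{sec:graph}. Write $\psi=\psi_{\X}$ and $\varphi=\psi_{\U}$. Node $i$ is a mass with velocity $x_i\in\X$, and link $i$ is a spring that carries the force $c_iu_i$, with $u_i\in\U$. For $\mu>0$ define
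\begin{equation}\label{MS}\tag{MS}
S(x,u)=\sum_{i\in\mathcal{V}}f_i(x_i)+\sum_{i\ne r}c_i\Big(\langle u_i,x_i-x_{p(i)}\rangle+\mu\psi(x_i)-\mu\varphi(u_i)\Big).
\end{equation}
This function is convex-concave, and it is continuous by Lemma~\ref{lem:energy}(b). It therefore has a saddle point $(x^\star,u^\star)$, which we call the equilibrium. We fix one for each tuple of costs.

Until the proof of Theorem~\ref{thm:main}, the tuple $(f_i)_{i\in\mathcal{V}}$ is random. It is drawn from a \emph{prior} known to all nodes, namely a distribution of full support on $\mathcal{N}^m$, where $\mathcal{N}$ is a finite set of costs satisfying Assumption~\ref{asp}. The costs need not be independent. The equilibrium is then a random vector on a finite probability space.

At any stage of a protocol, let $\cH_i$ be the $\sigma$-algebra generated by the messages on link $i$. Let $\cF_j$ be generated by $f_j$ and by the $\cH_i$ of the links that have $j$ as an endpoint. A node makes no use of the messages that it only relays. Each link $i$ has four \emph{disagreements},
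\begin{equation}\label{eq:dis}
\E\norm{\E[\zeta|\cF_j]-\E[\zeta|\cH_i]}_2^2,\qquad \zeta\in\{x_i^\star,u_i^\star\},\quad j\in\{i,p(i)\}.
\end{equation}
The next lemma shows that small disagreements force the nodes to know the equilibrium. The cancellation in its proof is the one behind the energy balance of \citet[Lemma~1]{yu2018}.

\begin{lemma}\label{lem:balance}
Suppose that Assumption~\ref{asp} holds.
\begin{enumerate}
\item[(a)] $F(x_t^\star)\le\min_{\X}F+2\mu\ell\omega$, where $t$ is the child of the root.
\item[(b)] If all disagreements are at most $\Delta$, then
\[
\frac1C\sum_{i\ne r}c_i\Big(J_\psi(x_i^\star|\cF_i)+J_\varphi(u_i^\star|\cF_{p(i)})\Big)\le\frac{2\Delta}{\mu}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Among the tree paths from the nodes to $t$, at most $c_i$ use link $i$. The Lipschitz condition and Lemma~\ref{lem:energy}(a) give
\[
mF(x_t^\star)\le\sum_if_i(x_i^\star)+\sum_{i\ne r}c_i\,h_{\U}(x_i^\star-x_{p(i)}^\star)\le\max_uS(x^\star,u)+\mu C\omega .
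\]
Let every block of $x^\circ$ equal one fixed minimizer of $F$. Then
\[
\max_uS(x^\star,u)=S(x^\star,u^\star)\le S(x^\circ,u^\star)\le m\min_{\X}F+\mu C\omega .
\]
Now use \eqref{eq:tree}.

(b) The block $x_j^\star$ minimizes $S$ when all other blocks are held at the equilibrium. Compare it with $\E[x_j^\star|\cF_j]$ and take expectations. Since $f_j$ is convex and $\cF_j$-measurable, $\E f_j(\E[x_j^\star|\cF_j])\le\E f_j(x_j^\star)$. What remains is
\begin{equation}\label{eq:mass}
\mu c_jJ_\psi(x_j^\star|\cF_j)\le-c_j\Cov_{\cF_j}(u_j^\star,x_j^\star)+\sum_{i:\,p(i)=j}c_i\Cov_{\cF_j}(u_i^\star,x_j^\star),
\end{equation}
where the terms with $c_j$ are absent for $j=r$. Similarly, for $j=p(i)$, compare the maximizer $u_i^\star$ with $\E[u_i^\star|\cF_j]$. This gives
\begin{equation}\label{eq:spring}
\mu c_iJ_\varphi(u_i^\star|\cF_j)\le c_i\Cov_{\cF_j}(u_i^\star,x_i^\star)-c_i\Cov_{\cF_j}(u_i^\star,x_j^\star).
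\end{equation}
Add \eqref{eq:mass} over all nodes and \eqref{eq:spring} over all links. The last terms cancel, and the right-hand side becomes
\begin{equation}\label{eq:sum}
\sum_{i\ne r}c_i\Big(\Cov_{\cF_{p(i)}}(u_i^\star,x_i^\star)-\Cov_{\cF_i}(u_i^\star,x_i^\star)\Big).
\end{equation}
For $j\in\{i,p(i)\}$ we have $\cH_i\subset\cF_j$, and so
\[
\Cov_{\cH_i}(u_i^\star,x_i^\star)-\Cov_{\cF_j}(u_i^\star,x_i^\star)=\E\big\langle\E[u_i^\star|\cF_j]-\E[u_i^\star|\cH_i],\ \E[x_i^\star|\cF_j]-\E[x_i^\star|\cH_i]\big\rangle .
\]
By the Cauchy--Schwarz inequality, this has absolute value at most $\Delta$. Hence \eqref{eq:sum} is at most $2C\Delta$.
\end{proof}

As a Lyapunov function we take the energy of the uncertainty that remains on the links,
\[
V=\frac1C\sum_{i\ne r}c_i\Big(J_\psi(x_i^\star|\cH_i)+J_\varphi(u_i^\star|\cH_i)\Big).
\]
It lies in $[0,2\omega]$, and no message increases any of its terms. The protocol runs in phases $k=0,1,\dots,P-1$. Put $v_k=2\omega\,2^{-k}$, $\Delta_k=\mu v_k/8$ and $\rho_k=2^{-k-2}$. Phase $k$ has two steps.
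\begin{equation}\label{alg}\tag{MS-ag}
\parbox{0.8\textwidth}{
\textbf{Agree.} While some disagreement \eqref{eq:dis} exceeds $\Delta_k$, fix one such triple $(i,j,\zeta)$ and put $\xi=\E[\zeta|\cF_j]$. Fix an atom of $\cH_i$ on which the conditional variance of $\xi$ exceeds $\Delta_k$. On that atom, node $j$ sends over link $i$ the message $M$ of Lemma~\ref{lem:message} for the conditional law of $\xi$, using an optimal prefix-free code. Off that atom it sends nothing.

\smallskip
\textbf{Announce.} On each link $i$, node $i$ sends the $\rho_k$-cell of $\E[x_i^\star|\cF_i]$, and node $p(i)$ sends the $\rho_k$-cell of $\E[u_i^\star|\cF_{p(i)}]$. All these expectations are taken at the end of the agree step.}
\end{equation}
The required atom exists because a disagreement is the average of the conditional variances of $\xi$ over the atoms of $\cH_i$. By \eqref{eq:message}, $M$ is not constant. Each pass through the loop therefore strictly refines a partition of a finite set, and the loop terminates. Disagreements are numbers determined by the prior, so the list of slots does not depend on the realized costs. Every node on the route of link $i$ sees all messages on that link, so it knows which code is in use. Thus \eqref{alg} fits our definition of a deterministic protocol.

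\begin{lemma}\label{lem:prior}
Suppose that Assumption~\ref{asp} holds. For $\epsilon>0$, let $W=w(\X)w(\U)$ and $\Lambda=\log(m+W/\epsilon)$. For every prior there is a deterministic protocol whose expected error under that prior is at most $\epsilon$, and whose expected number of bits is
\begin{equation}\label{eq:bound}
\mathcal{O}\Big(m\,\ell\,\Lambda\Big(\frac{\ell\,W}{\epsilon}+n\Lambda\Big)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Recall that $\omega^2=9W$. If $\epsilon\ge\omega^2$, any fixed point of $\X$ will do, by \eqref{eq:norms}. Otherwise run \eqref{alg} with
\[
\mu=\frac{\epsilon}{6\ell\omega},\qquad P=\Big\lceil\log\frac{36\,\ell\,\omega^4}{\epsilon^2}\Big\rceil=\mathcal{O}(\Lambda).
\]

We first show that $V\le v_k$ after $k$ phases. This holds for $k=0$. At the end of the agree step of phase $k$, put $a_i=\E[x_i^\star|\cF_i]$, and let $Q_i$ be the cell of $a_i$. Since $Q_i$ is $\cF_i$-measurable,
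\[
J_\psi(x_i^\star|Q_i)=J_\psi(x_i^\star|\cF_i)+J_\psi(a_i|Q_i)\le J_\psi(x_i^\star|\cF_i)+\rho_k\omega .
\]
The inequality follows from Lemma~\ref{lem:energy}(b), because $a_i-\E[a_i|Q_i]\in\rho_k(\X-\X)$. The same argument applies to $u_i^\star$ and $\cF_{p(i)}$. After the announce step both cells are $\cH_i$-measurable, so Lemma~\ref{lem:balance}(b) gives
\[
V\le\frac{2\Delta_k}{\mu}+2\rho_k\omega=\frac{v_k}4+\frac{v_k}4=v_{k+1}.
\]

Next we count bits. Consider a message in the agree step of phase $k$, sent on an atom of probability $q$. The old history $\cH_i$ and the message are both $\cF_j$-measurable, so $\zeta$ and $\xi$ have the same conditional expectation given the new history. The Jensen gap of $\zeta$ given $\cH_i$ therefore drops by $q$ times the Jensen gap of $\E[\xi|M]$ on that atom. By Lemma~\ref{lem:message}, the expected length of the message is at most $32\omega/\Delta_k$ times this drop. The message crosses at most $3c_i$ edges, and $V$ can fall by at most $v_k$ during the phase. Hence the agree step uses at most
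\[
3\cdot\frac{32\,\omega}{\Delta_k}\cdot Cv_k=\frac{768\,C\omega}{\mu}=\mathcal{O}\Big(\frac{m\ell^2W}{\epsilon}\Big)
\]
bits in expectation. A $\rho_k$-cell can be named with $n(k+5)$ bits, so the announce step uses at most $6Cn(k+5)=\mathcal{O}(m\ell n\Lambda)$ bits. Summing over the $P$ phases gives \eqref{eq:bound}.

Finally, node $t$ computes $\bar x=\E[x_t^\star|\cH_t]$. By \eqref{eq:tree}, $J_\psi(x_t^\star|\cH_t)\le\ell v_P$. Lemma~\ref{lem:energy}(c) and \eqref{eq:norms} then give
\[
\E\,h_{\U}(\bar x-x_t^\star)\le\omega\sqrt{2\omega\ell v_P}\le\epsilon/3 .
\]
Node $t$ broadcasts the $\epsilon/(3\omega^2)$-cell of $\bar x$ along a spanning tree of $\mathcal{G}$, using $\mathcal{O}(mn\Lambda)$ bits. All nodes output a fixed point $\hat x$ of that cell. By \eqref{eq:norms}, $h_{\U}(\hat x-\bar x)\le\epsilon/3$. By Lemma~\ref{lem:balance}(a), the error of $x_t^\star$ is at most $\epsilon/3$. The expected error of $\hat x$ is thus at most $\epsilon$.
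\end{proof}

The bound \eqref{eq:bound} depends on neither the prior nor the set $\mathcal{N}$. The minimax principle of \citet{yao1977} therefore removes the prior and yields our main result.

\begin{theorem}\label{thm:main}
Let $\mathcal{G}$, $\X$ and $\U$ be as in Assumption~\ref{asp}, and let $\epsilon>0$. There is a randomized protocol such that, for every tuple of costs satisfying Assumption~\ref{asp}, the expected error is at most $\epsilon$ and the expected number of bits is bounded by \eqref{eq:bound}.
\end{theorem}

\begin{proof}
By the Arzel\`a--Ascoli theorem, there is a finite set $\mathcal{N}$ of admissible costs that approximates every admissible cost uniformly within $\epsilon/8$, up to an additive constant. Each node replaces its cost by such an approximation. This changes the error of any point by at most $\epsilon/4$.

Let $b$ be the bound of Lemma~\ref{lem:prior} for accuracy $\epsilon/4$. To each deterministic protocol attach the non-negative loss vector, indexed by $\mathcal{N}^m$, with entries
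\[
\frac{\text{error}}{\epsilon/4}+\frac{\text{number of bits}}{b}.
\]
We claim that some convex combination of loss vectors has all entries below $3$. Otherwise, a separating hyperplane gives a distribution $\pi$ on $\mathcal{N}^m$ under which every protocol has mean loss at least $3$. Mix $\pi$ with the uniform distribution, using the weights $0.9$ and $0.1$. Under this prior every protocol has mean loss at least $2.7$, but Lemma~\ref{lem:prior} provides one with mean loss at most $2$. This proves the claim.

The convex combination is a randomized protocol. On every input it sends at most $3b$ bits in expectation, and its expected error is at most $3\epsilon/4+\epsilon/4$.
\end{proof}

The geometry enters Theorem~\ref{thm:main} only through a product of Gaussian widths, and we are free to choose the coordinates in which these are measured.

\begin{corollary}\label{cor:norm}
Let $\mathcal{G}$ be connected with $m\ge2$ nodes, and let $\norm{\cdot}$ be any norm on $\R^n$. Let $\X$ be a nonempty compact convex subset of a ball of radius $R$, and let $0<\epsilon\le GR$. There is a randomized protocol that, for all convex $G$-Lipschitz costs on $\X$, has expected error at most $\epsilon$ and sends
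\[
\mathcal{O}\Big(\frac{mnGR}{\epsilon}\,\log^2m\,\log^2\frac{mnGR}{\epsilon}\Big)
\]
bits in expectation.
\end{corollary}

\begin{proof}
Take $\U=GB^\circ$ and substitute $x\mapsto Tx$, $u\mapsto T^{-\top}u$, with $T$ as in \eqref{eq:MM}. Assumption~\ref{asp} is preserved, and now $W=\mathcal{O}(GRn\log(2n))$. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
Mirror descent bounds involve the range of a function that is $1$-strongly convex in $\norm{\cdot}$. On the unit ball of the maximum norm, that range is at least of order $n$. Corollary~\ref{cor:norm} contains no such quantity, and no spectral gap or diameter of $\mathcal{G}$. For two agents and fixed $GR/\epsilon$ it gives $\mathcal{O}(n\log^2(2n))$ bits. So, for randomized protocols at fixed accuracy, the linear dependence on $n$ in the lower bound of \citet{tsitsiklis1987} is attained in every norm, up to logarithms.
\end{remark}

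Because the norm is arbitrary, the feasible set itself can supply it.

\begin{corollary}\label{cor:bounded}
Let $\mathcal{G}$ be connected with $m\ge2$ nodes, let $\X=-\X$ be a convex body in $\R^n$, and let $0<\epsilon\le1$. There is a randomized protocol that, for all convex costs $f_i:\X\to[0,1]$, has expected error at most $\epsilon$ and sends $\mathcal{O}\big(mn\epsilon^{-2}\log^2m\,\log^2(mn/\epsilon)\big)$ bits in expectation.
\end{corollary}

\begin{proof}
Let $\norm{\cdot}$ be the norm with unit ball $\X$, and let $\eta=\epsilon/2$. For distinct $x,y\in(1-\eta)\X$, the point $y+\eta(y-x)/\norm{y-x}$ lies in $\X$. Convexity then gives $f_i(y)-f_i(x)\le\norm{y-x}/\eta$. Moreover $F((1-\eta)x)\le F(x)+\eta$ for all $x\in\X$. Apply Corollary~\ref{cor:norm} on $(1-\eta)\X$ with $G=1/\eta$, $R=1$ and accuracy $\epsilon/2$.
\end{proof}

\section{Worst-case examples}\label{sec:examples}
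This section compares Corollary~\ref{cor:norm} with what any protocol can achieve. Throughout, $\X$ is the unit ball of a norm $\norm{\cdot}$ on $\R^n$, and the costs are convex and $1$-Lipschitz. For a fixed connected graph with $m\ge2$ nodes, let $\mathcal{B}(\norm{\cdot},\epsilon)$ be the infimum of the worst-case expected number of bits, over all randomized protocols with worst-case expected error at most $\epsilon$.

Part (a) below adapts the packing argument of \citet{tsitsiklis1987}. Part (b) shows that a better dependence on $\epsilon$ in any norm would carry over to the Euclidean norm.

\begin{theorem}\label{thm:lower}
For every norm on $\R^n$ the following hold.
\begin{enumerate}
\item[(a)] If $0<\epsilon\le2^{-8}$, then $\mathcal{B}(\norm{\cdot},\epsilon)\ge\frac1{12}mn\log(1/\epsilon)$.
\item[(b)] There is $d\ge n/2$ such that $\mathcal{B}(\norm{\cdot},\epsilon)\ge\mathcal{B}(l_2^d,4C_0\epsilon)$ for all $\epsilon>0$. Here $l_2^d$ is the Euclidean norm on $\R^d$, and $C_0$ is a universal constant.
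\end{enumerate}
\end{theorem}

\begin{proof}
(a) The unit ball contains at least $(16\epsilon)^{-n}$ points at mutual distances greater than $16\epsilon$. Let $a$ be uniform among them. Give $\lceil m/2\rceil$ nodes the cost $\norm{x-a}$, and give the others the cost $0$. Then $\E\norm{\hat x-a}\le2\epsilon$, so $\hat x$ identifies $a$ with probability at least $3/4$.

Given the shared randomness, the bits received by a node with zero cost form a word of a prefix-free code, and they determine $\hat x$. By Fano's inequality, their expected number is at least
\[
\tfrac34\,n\log\tfrac1{16\epsilon}-1\ge\tfrac n4\log\tfrac1\epsilon .
\]
There are $\lfloor m/2\rfloor\ge m/3$ such nodes.

(b) The quotient of subspace theorem \citep{milman1985} gives a subspace $E\subset\R^n$ and a linear map $Q$ from $E$ onto $\R^d$, $d\ge n/2$, with $B_2^d\subset Q(\X\cap E)\subset C_0B_2^d$. Here $B_2^d$ is the Euclidean unit ball.

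A convex $\lambda$-Lipschitz function $f$ on a closed convex set $K$ in a finite-dimensional normed space has the extension
\[
\tilde f(x)=\inf_{y\in K}\big\{f(y)+\lambda\norm{x-y}\big\}+\lambda\operatorname{dist}(x,K).
\]
It is convex and $2\lambda$-Lipschitz, and $\tilde f(x)\ge f(\pi_K(x))$ for any nearest point $\pi_K(x)$ of $K$.

Given Euclidean costs $f_i$ on $B_2^d$, extend them to $\R^d$, compose with $Q$, and extend from $E$ to $\R^n$. The resulting functions $f_i'$ are $4C_0$-Lipschitz and satisfy $f_i'(x)\ge f_i(\pi_{B_2^d}(Q\pi_E(x)))$. Also $\min_{\X}\sum_if_i'\le\min_{B_2^d}\sum_if_i$. A protocol with error $\epsilon$ for the costs $f_i'/(4C_0)$ therefore solves the Euclidean problem with error $4C_0\epsilon$.
\end{proof}

In the usual iterative methods, including those of \citet{duchi2012} and \citet{yu2018}, every message is a vector in $\R^n$. One might hope to recover Corollary~\ref{cor:norm} from such a method by choosing its energies well. The next example rules this out.

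\begin{theorem}\label{thm:rounds}
There is a constant $c>0$ with the following property. For all large $n$ there is a norm on $\R^n$ in which every randomized two-node protocol with worst-case expected error at most $1/8$, and at most $n^{10}$ expected bits, must be allowed at least $c(n/\log n)^{1/3}$ slots. In particular, a protocol with that error in which every message has at least $n$ bits sends $\Omega(n^{4/3}/\log^{1/3}n)$ bits.
\end{theorem}

\begin{proof}
Take the complete $N$-ary tree of depth $k$, where $N=n^{12}$ and $k$ is an odd integer of order $(n/\log n)^{1/3}$. Attach an independent vector $z_v\sim N(0,I_n/n)$ to each vertex $v$ other than the root. For a leaf $a$ whose path from the root is $a_1,\dots,a_k=a$, put
\[
x_a=\sum_{j=1}^kz_{a_j},\qquad u_a=\sum_{j=1}^k(-1)^jz_{a_j}.
\]
The mean of $\langle u_a,x_b\rangle$ is $-1$ if the last common ancestor of $a$ and $b$ has odd depth, and $0$ otherwise. This inner product is a sum of $n$ independent products of two Gaussians of variance $k/n$. By Bernstein's inequality, it deviates from its mean by more than $0.1$ with probability at most $2\exp(-c'n/k^2)$. There are $N^{2k}$ pairs of leaves. If the constant in the choice of $k$ is small enough, we can therefore fix the vectors so that no pair deviates by more than $0.1$. Define
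\[
\norm{x}=\max\big\{\textstyle\max_a|\langle u_a,x\rangle|,\ \delta\norm{x}_2\big\},
\]
with $\delta>0$ so small that $\norm{x_a}\le2$ for all leaves $a$.

Each internal vertex gets an independent uniform pointer to one of its children. Node $1$ knows the pointers at even depths, and node $2$ those at odd depths. Call a vertex \emph{$i$-consistent} if the path to it follows every pointer of node $i$ that it leaves from. For a vertex $v$ of depth $k-1$, let $\bar u_v$ be the mean of $u_a$ over the children $a$ of $v$. The costs are
\[
f_1(x)=\max_{a\text{ a 1-consistent leaf}}\langle u_a,x\rangle,\qquad f_2(x)=\max_{v\text{ 2-consistent, depth }k-1}-\langle\bar u_v,x\rangle .
\]
Both are convex and $1$-Lipschitz.

Let $v_0,\dots,v_k$ be the path that follows all pointers. A $1$-consistent path can leave it only at a vertex of odd depth, and a $2$-consistent path only at a vertex of even depth. Hence $f_1(x_{v_k})\le-0.9$ and $f_2(x_{v_k})\le0.1+1/N$. Evaluating $F$ at $x_{v_k}/2$ gives the first inequality below, and the second is immediate:
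\begin{equation}\label{eq:gap}
\min_{\X}F\le-0.2+\frac1{4N},\qquad F(x)\ge\tfrac12\langle u_{v_k}-\bar u_{v_{k-1}},x\rangle\quad\text{for all }x .
\end{equation}

We finish with the pointer chasing argument of \citet{nisan1993}. Consider a deterministic protocol with fewer than $k$ slots that sends $b$ bits on average over the pointers. Pad it with empty slots so that it has $k-1$. Let $\Pi_j$ denote the first $j$ messages, and let $p_j$ be the pointer at $v_j$. Let $\delta_j$ be the expected total variation distance between the uniform law and the law of $p_j$ given $(\Pi_j,v_j)$. Then $\delta_0=0$.

For $1\le j\le k-1$, let $A$ be the pointers of the node that owns $p_j$, and let $A'$ be those of the other node, which owns $p_{j-1}$. Let $\mathcal{D}$ consist of $\Pi_{j-1}$, $v_{j-1}$, and the $j$th message if the owner of $A$ sends it. Each value of $\mathcal{D}$ imposes separate conditions on $A$ and $A'$, so they are independent given $\mathcal{D}$. The law of $A'$ given $\mathcal{D}$ is its law given $(\Pi_{j-1},v_{j-1})$.

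Let $\nu_s$ be the law, given $\mathcal{D}$, of the pointer at the $s$th child of $v_{j-1}$. The pair $(\Pi_j,v_j)$ determines $\mathcal{D}$ and is a function of $(\mathcal{D},A')$. So the law of $p_j$ given this pair is $\nu_{p_{j-1}}$. Replacing $p_{j-1}$ by a uniform index costs at most $\delta_{j-1}$, and therefore
\[
\delta_j\le\delta_{j-1}+\E\,\frac1N\sum_{s=1}^N\norm{\nu_s-\mathrm{unif}}_{\mathrm{TV}}\le\delta_{j-1}+\sqrt{\frac{I(A;\mathcal{D})}{2N}}\le\delta_{j-1}+\sqrt{\frac{b+k\log N}{2N}} .
\]
The second step uses Pinsker's inequality, Jensen's inequality, and superadditivity of relative entropy with respect to a product measure. The third uses $I(A;\mathcal{D})\le H(\mathcal{D})$.

Both nodes output the same point, and the inputs with a given transcript form a product set. Hence $\hat x$ is a function of $\Pi_{k-1}$. Since $|\langle u_a,\hat x\rangle|\le1$ for all $a$, \eqref{eq:gap} gives $\E F(\hat x)\ge-\delta_{k-1}$. The average error is thus at least
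\[
0.2-\frac1{4N}-k\sqrt{\frac{b+k\log N}{2N}} .
\]
This expression is convex in $b$, so it also bounds the average error of any mixture of such protocols. For $b\le8n^{10}$ and large $n$ it exceeds $1/6$.

Now take a randomized protocol with at most $n^{10}$ expected bits, and suppose that it draws a protocol with fewer than $k$ slots with probability at least $3/4$. Conditioning on this event shows that its average error exceeds $\frac34\cdot\frac16=\frac18$. So a protocol with error at most $1/8$ uses at least $k$ slots with probability greater than $1/4$. If every message has at least $n$ bits, its expected number of bits is at least $\min\{nk/4,\,n^{10}\}$.
\end{proof}

In the norm of Theorem~\ref{thm:rounds}, the protocol of Corollary~\ref{cor:norm} reaches error $1/8$ with $\mathcal{O}(n\log^2n)$ bits. It must therefore use many messages that are far shorter than a vector, and Lemma~\ref{lem:message} is what supplies them.

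\section{Conclusions}\label{sec:conclusion}
For randomized protocols with unlimited local computation, Lipschitz convex optimization in any norm and on any connected graph takes $\widetilde{\mathcal{O}}(mnGR/\epsilon)$ bits in expectation. Geometry can force polynomially many exchanges, but at a fixed small accuracy it changes the number of bits only by logarithmic factors. Several limitations remain. The protocol is not explicit, and its conditional expectations are expensive to compute. It needs shared randomness and a fixed, known, undirected graph. Our lower bound is only logarithmic in $1/\epsilon$. The most useful next step would be a polynomial-time protocol with the same guarantee, perhaps a discretized network with the energies \eqref{eq:energy}. We also do not know whether deterministic protocols can match the bound.

\begin{thebibliography}{99}\small
\bibitem[Aaronson(2005)]{aaronson2005} Aaronson, S. (2005). The complexity of agreement. In \emph{ACM Symposium on Theory of Computing}.
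\bibitem[Abernethy et~al.(2014)]{abernethy2014} Abernethy, J., Lee, C., Sinha, A., and Tewari, A. (2014). Online linear optimization via smoothing. In \emph{Conference on Learning Theory}.
\bibitem[Acharya et~al.(2021)]{acharya2021} Acharya, J., Canonne, C.~L., Mayekar, P., and Tyagi, H. (2021). Information-constrained optimization: can adaptive processing of gradients help? arXiv:2104.00979.
\bibitem[Alistarh and Korhonen(2020)]{alistarh2020} Alistarh, D. and Korhonen, J.~H. (2020). Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222.
\bibitem[Aumann(1976)]{aumann1976} Aumann, R.~J. (1976). Agreeing to disagree. \emph{Annals of Statistics}, 4(6).
\bibitem[Basu et~al.(2025)]{basu2025} Basu, A., Kerger, P., and Molinaro, M. (2025). Tight lower bounds for binary first-order oracles for convex optimization. arXiv:2511.02082.
\bibitem[Boyd et~al.(2011)]{boyd2011} Boyd, S., Parikh, N., Chu, E., Peleato, B., and Eckstein, J. (2011). Distributed optimization and statistical learning via the alternating direction method of multipliers. \emph{Foundations and Trends in Machine Learning}, 3(1).
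\bibitem[Duchi et~al.(2012)]{duchi2012} Duchi, J.~C., Agarwal, A., and Wainwright, M.~J. (2012). Dual averaging for distributed optimization: convergence analysis and network scaling. \emph{IEEE Transactions on Automatic Control}, 57(3).
\bibitem[Figiel and Tomczak-Jaegermann(1979)]{figiel1979} Figiel, T. and Tomczak-Jaegermann, N. (1979). Projections onto Hilbertian subspaces of Banach spaces. \emph{Israel Journal of Mathematics}, 33.
\bibitem[Frongillo et~al.(2023)]{frongillo2023} Frongillo, R., Neyman, E., and Waggoner, B. (2023). Agreement implies accuracy for substitutable signals. In \emph{ACM Conference on Economics and Computation}.
\bibitem[Geanakoplos and Polemarchakis(1982)]{geanakoplos1982} Geanakoplos, J.~D. and Polemarchakis, H.~M. (1982). We can't disagree forever. \emph{Journal of Economic Theory}, 28(1).
\bibitem[Ghadiri et~al.(2024)]{ghadiri2024} Ghadiri, M., Lee, Y.~T., Padmanabhan, S., Swartworth, W., Woodruff, D., and Ye, G. (2024). Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146.
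\bibitem[Guo et~al.(2005)]{guo2005} Guo, D., Shamai, S., and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Transactions on Information Theory}, 51(4).
\bibitem[Karaganis(1968)]{karaganis1968} Karaganis, J.~J. (1968). On the cube of a graph. \emph{Canadian Mathematical Bulletin}, 11.
\bibitem[Lan et~al.(2020)]{lan2020} Lan, G., Lee, S., and Zhou, Y. (2020). Communication-efficient algorithms for decentralized and stochastic optimization. \emph{Mathematical Programming}, 180.
\bibitem[Li and El~Gamal(2018)]{li2018} Li, C.~T. and El~Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. \emph{IEEE Transactions on Information Theory}, 64(11).
\bibitem[Milman(1985)]{milman1985} Milman, V.~D. (1985). Almost Euclidean quotient spaces of subspaces of a finite-dimensional normed space. \emph{Proceedings of the American Mathematical Society}, 94(3).
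\bibitem[Nedi\'c and Ozdaglar(2009)]{nedic2009} Nedi\'c, A. and Ozdaglar, A. (2009). Distributed subgradient methods for multi-agent optimization. \emph{IEEE Transactions on Automatic Control}, 54(1).
\bibitem[Nisan and Wigderson(1993)]{nisan1993} Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. \emph{SIAM Journal on Computing}, 22(1).
\bibitem[Pisier(1989)]{pisier1989} Pisier, G. (1989). \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press.
\bibitem[Scaman et~al.(2018)]{scaman2018} Scaman, K., Bach, F., Bubeck, S., Lee, Y.~T., and Massouli\'e, L. (2018). Optimal algorithms for non-smooth distributed optimization in networks. arXiv:1806.00291.
\bibitem[Sherman(2017)]{sherman2017} Sherman, J. (2017). Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In \emph{ACM Symposium on Theory of Computing}.
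\bibitem[Tsitsiklis and Luo(1987)]{tsitsiklis1987} Tsitsiklis, J.~N. and Luo, Z.-Q. (1987). Communication complexity of convex optimization. \emph{Journal of Complexity}, 3(3).
\bibitem[Yao(1977)]{yao1977} Yao, A.~C. (1977). Probabilistic computations: toward a unified measure of complexity. In \emph{IEEE Symposium on Foundations of Computer Science}.
\bibitem[Yu et~al.(2018)]{yu2018} Yu, Y., A\c{c}{\i}kme\c{s}e, B., and Mesbahi, M. (2018). Mass-spring-damper networks for distributed optimization in non-Euclidean spaces. arXiv preprint.\end{thebibliography}
\end{document}
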